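# Two Scans Suffice for Nearly Optimal Subdata Selection from Randomly Ordered Data, and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many scans of a massive data set are needed to select subdata that are almost as informative as the best subdata of the same size. There are $N$ observations with $p$ covariates from a linear model, or from a generalized linear model at a given parameter value. They are stored in uniformly random order, as is the case for independent draws from any distribution, and selection uses the covariates only.

For every information function of optimal design theory, including the A-, D- and E-criteria, and every subdata size $n\ge C\epsilon^{-3}p\log^2N$, we give a two-scan algorithm with expected efficiency at least $1-\epsilon$. It holds $O(n/\epsilon)$ observations. The covariates must span $\mathbb R^p$, but no assumption on moments, tails or condition numbers is made. For the A-, D- and all linear criteria the computing time is $O\{(\mathrm{nnz}+np^2)\epsilon^{-2}\log N\}$, where nnz is the number of nonzero covariate values. Other criteria also require $O(p\epsilon^{-3}\log^2N)$ convex programs over $p\times p$ matrices.

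One scan is not enough. If $n\ge4p$, every one-scan procedure that holds at most $B$ observations has expected A- and E-efficiency $O\{(\log^2N/p)^{1/3}+(B/N)^{1/2}\}$ for some covariate distribution.

*Keywords:* A-optimality, Generalized linear models, Massive data, Random order, Randomized algorithm, Subdata selection.

## 1. Introduction

A subsample is useful for massive data only if it is both informative and cheap to find. Wang et al. [18] and Ai et al. [2] derived subsampling probabilities that minimize the asymptotic mean squared error of a weighted estimator, and Ma et al. [10] derived related probabilities for least squares. These A-optimal probabilities cost $O(Np^2)$ time, as much as a least squares fit to the full data. Lee, Schifano and Wang [9] proposed a faster two-step scheme. A small summary of the data approximates the information matrix, and a Johnson–Lindenstrauss transform then scores every observation. Their simulations show little loss, but their theory does not bound the statistical efficiency of the result.

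The most demanding benchmark for such a scheme comes from optimal design: the best set of $n$ observations, analyzed without weights. It can be better than A-optimal weighted subsampling by a factor of order $N/n$ (Section 4.1). Existing methods for this benchmark are of three kinds.

- Information-based optimal subdata selection [17] takes $O(Np)$ time but is not nearly optimal for arbitrary covariates.
- Optimization methods have general guarantees but work repeatedly with all the data. Allen-Zhu et al. [3] obtain efficiency $1-O(\epsilon)$ for $n\ge5p/\epsilon^2$ by solving a convex relaxation and then rounding, and the rounding alone takes $Np^2$ time up to factors depending on $\epsilon$ and logarithms; see also [8, 11]. The recent algorithm of Yang et al. [20] has a worst-case bound of $O(nN^2p^2)$.
- Pronzato [12] and Pronzato and Wang [13] scan independent observations once and accept those whose directional derivative exceeds a running threshold. Their optimality results are asymptotic, with $p$ and $n/N$ fixed, and need a differentiable criterion and regularity conditions on the covariate distribution.

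In this paper we show that a two-step scheme of the kind proposed in [9] can reach the design benchmark. Theorem 1 applies to every criterion and every full-rank data set stored in random order, provided that $n$ is at least of order $\epsilon^{-3}p\log^2N$. The first scan builds a pilot that dominates every other observation. The second scan makes one final decision per observation from a sketched score. Data in memory can be shuffled, so for the A-, D- and linear criteria this also gives a nearly linear time algorithm for arbitrary full-rank data (Corollary 1). Theorem 2 shows that the number two cannot be reduced: with one scan the efficiency can tend to zero, even for independent observations.

Several ingredients are known. The second scan is a threshold rule in the spirit of [12, 13]. Its analysis follows the primal-dual approach to online convex programming in random order [1, 7], with the matrix entropy of [16]; regret minimization was brought to design problems in [3]. The thinning rule in the first scan is a form of online row sampling [5, 19], and its analysis uses an exchangeability argument from [4]. Sketching the scores follows [6, 9].

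The guarantees in [1, 7] require bounded inputs, and Theorem 2 shows that a single scan cannot do without some such condition. Our contribution is a pilot that supplies the missing bound for arbitrary data while leaving the order of the remaining data random, together with a way of feeding this pilot into the second scan.

Section 2 describes the models and the benchmark. Section 3 presents the algorithms and the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2. Models and Optimal Subdata

### 2.1. Information and efficiency in generalized linear models

Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be the full data. In a generalized linear model, the Fisher information for $\boldsymbol\beta$ in observation $i$ is proportional to $w_i\mathbf x_i\mathbf x_i^{\rm T}$. The weight $w_i\ge0$ is evaluated at a given parameter value, and $w_i=1$ in the linear model. Put $\mathbf z_i=\sqrt{w_i}\,\mathbf x_i$ and call it a *row*. The information matrix of a set $S$ of rows is
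$$\mathbf M(S)=\sum_{i\in S}\mathbf z_i\mathbf z_i^{\rm T}.$$
We write $\langle\mathbf P,\mathbf M\rangle=\mathrm{tr}(\mathbf{PM})$ and use $\preceq$ for the Loewner order. The number of nonzero entries of the rows is denoted by nnz, counting at least one for each row.

An *information function* [14] is a function $\phi\ge0$ on the positive semidefinite matrices that is concave, positively homogeneous of degree one, upper semicontinuous and not identically zero. Such a function is increasing in the Loewner order and positive on positive definite matrices. Examples are the D-criterion $(\det\mathbf M)^{1/p}$, the E-criterion $\lambda_{\min}(\mathbf M)$, and the *linear criteria*
$$\phi(\mathbf M)=\min\{\mathrm{tr}(\mathbf Y^{\rm T}\mathbf{MY}):\mathrm{tr}(\mathbf L^{\rm T}\mathbf Y)=1\},\tag{1}$$
where $\mathbf L\ne\mathbf0$ has $p$ rows and at most $p$ columns. For nonsingular $\mathbf M$, (1) equals $1/\mathrm{tr}(\mathbf L^{\rm T}\mathbf M^{-1}\mathbf L)$, and $\mathbf L=\mathbf I$ gives the A-criterion. A minimum of linear criteria, such as the G-criterion for a prescribed prediction region, is another example.

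The efficiency of a set $S$ of at most $n$ rows is
$$\mathrm{eff}(S)=\frac{\phi\{\mathbf M(S)\}}{\max_{|S'|=n}\phi\{\mathbf M(S')\}},$$
with the convention $0/0=1$.

### 2.2. Scanning procedures

A *scan* reads the rows once in their stored order, and every scan uses the same order. A procedure knows $N$ and $n$. It *holds* at most $B$ rows if at most $B$ observations are in its buffer at any time. Its output must be in the buffer at the end, so an observation dropped during the last scan cannot be selected.

**Assumption 1.** *The rows are fixed, span $\mathbb R^p$, and are stored in uniformly random order.*

If the rows are independent and identically distributed, Assumption 1 holds conditionally on any unordered sample that spans $\mathbb R^p$. Computing times count exact arithmetic operations and draws of uniform or normal variables.

## 3. Fast Selection of Nearly Optimal Subdata

Fix $0<\epsilon\le1/20$ and $N\ge2$, and set
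$$\lambda=\frac{100\,p\log N}{\epsilon n},\qquad \eta=\frac{3\log N}{\epsilon},\qquad \nu=\frac\epsilon\eta,\qquad r=\lceil32\epsilon^{-2}\log N\rceil.\tag{2}$$
We assume that
$$300\,\epsilon^{-3}p\log^2N\le n\le N,\tag{3}$$
where the first inequality is equivalent to $\lambda\le\nu$.

All scores below are squared norms $\|\mathbf{Cz}\|^2$ for a current matrix $\mathbf C$. We draw a matrix $\mathbf G$ with $r$ rows and independent $N(0,1/r)$ entries, form $\mathbf{GC}$ once, and use the *sketched value* $\|\mathbf{GCz}\|^2$. A new $\mathbf G$ is drawn whenever $\mathbf C$ changes.

### 3.1. The first scan: a pilot that dominates every other row

For $\mathbf R\succeq\mathbf0$, let $\ell(\mathbf z;\mathbf R)=\mathbf z^{\rm T}\mathbf R^+\mathbf z$ if $\mathbf z$ is in the range of $\mathbf R$, and $\ell(\mathbf z;\mathbf R)=\infty$ otherwise. Then $\ell(\mathbf z;\mathbf R)\le\lambda$ if and only if $\mathbf{zz}^{\rm T}\preceq\lambda\mathbf R$. Let $\hat\ell$ be twice the sketched value of $\ell$, with $\hat\ell=\infty$ when $\ell=\infty$. Appendix A.5 explains how it is computed.

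> **Algorithm 1. Thinning a sequence of rows**
>
> Start with $\mathbf R=\mathbf0$. For each row $\mathbf z$ in turn, if $\hat\ell(\mathbf z;\mathbf R)>\lambda/3$, keep the row and add $\mathbf{zz}^{\rm T}$ to $\mathbf R$.

Thinning all the data would give a pilot that depends on the entire order. The second scan could then no longer treat that order as random. Algorithm 2 avoids this, because its output depends on the later rows only as a set.

> **Algorithm 2. First scan**
>
> 1. Apply Algorithm 1 to the first $N_0=\lceil\epsilon N\rceil$ rows. Let $S_A$ be the rows kept and $\mathbf R=\mathbf M(S_A)$.
> 2. With this $\mathbf R$ fixed, store the set $H$ of later rows for which $\hat\ell(\mathbf z;\mathbf R)>\lambda$.
> 3. Shuffle $H$ and apply Algorithm 1 to it, starting again from $\mathbf0$. Let $S_B$ be the rows kept.
> 4. Return the pilot $S_0=S_A\cup S_B$ and $\mathbf M_0=\mathbf M(S_0)$.
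>
> The first $n$ rows are held in reserve. If at any time $|H|>n/\epsilon$ or $|S_A|+|S_B|>n/2$, abort and output the reserve.

### 3.2. The second scan: a threshold on sketched scores

The score of a row is $\mathbf z^{\rm T}\mathbf P(\mathbf X)\mathbf z$, where $\mathbf X$ is the information collected so far and $\mathbf P(\mathbf X)$ is the gradient of a smoothed criterion $F$.

For the D-criterion and the linear criteria we take
$$F(\mathbf X)=\phi(\mathbf M),\qquad \mathbf P(\mathbf X)=\nabla\phi(\mathbf M),\qquad\text{where }\mathbf M=\mathbf X+\epsilon\mathbf M_0.\tag{4}$$
For the A-criterion the score is $\phi(\mathbf M)^2\|\mathbf M^{-1}\mathbf z\|^2$. This is the norm approximated in [9], with the running information in place of the full-data information.

For a general $\phi$, let
$$\mathcal P=\{\mathbf P\succeq\mathbf0:\langle\mathbf P,\mathbf M\rangle\ge\phi(\mathbf M)\text{ for all }\mathbf M\succeq\mathbf0\}.$$
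Put $a=\phi(\mathbf M_0)/p$ and $h(\mathbf Q)=\mathrm{tr}\{\mathbf Q\log(\mathbf Q/a)-\mathbf Q\}+pa$. We take
$$F(\mathbf X)=\min_{\mathbf P\in\mathcal P}\Big\{\langle\mathbf P,\mathbf X\rangle+\eta^{-1}h\big(\mathbf M_0^{1/2}\mathbf P\mathbf M_0^{1/2}\big)\Big\},\tag{5}$$
and $\mathbf P(\mathbf X)$ is the minimizer. This convex program involves only $p\times p$ matrices.

The pilot is not added to $\mathbf X$ at the start. That would make its strong directions look saturated early in the scan, and rows that are needed in those directions would be passed over. Instead $\mathbf M_0$ is cut into small pieces that arrive at random times.

> **Algorithm 3. Second scan**
>
> 1. Let $U$ be the rows after position $N_0$ that are not in $S_0$. Write $\mathbf M_0=\sum_{j=1}^p\mathbf v_j\mathbf v_j^{\rm T}$ and let $q=\lceil1/\lambda\rceil$. Consider a list of $T=2N$ items:
>    - a *real* item $\mathbf{zz}^{\rm T}$ for each row in $U$;
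>    - $q$ *virtual* copies of each $\mathbf v_j\mathbf v_j^{\rm T}/q$;
>    - *blank* items $\mathbf0$ to fill the list.
>
>    The real items keep their stored order. The others are inserted at uniformly random positions, in uniformly random order.
> 2. Set $\mathbf X=\mathbf0$, $\mathbf P=\mathbf P(\mathbf0)$, $\theta=\epsilon^2\phi(\mathbf M_0)$ and $\rho=\{(1-\epsilon)n-|S_0|\}/T$.
> 3. Process the items in turn.
>    - Accept every virtual item and reject every blank item. Accept a real item if the sketched value of $\mathbf z^{\rm T}\mathbf{Pz}$ is at least $\theta$. Add each accepted item to $\mathbf X$.
>    - Multiply $\theta$ by $e^{\epsilon(1-\rho)}$ if a real item was accepted, and by $e^{-\epsilon\rho}$ otherwise.
>    - After every $\lfloor\nu/\lambda\rfloor$ acceptances, set $\mathbf P=\mathbf P(\mathbf X)$.
> 4. Output $S_0$ and the accepted real rows, completed to size $n$ from the reserve. No further real item is accepted once the total has reached $n$.

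**Theorem 1.** *Let $\phi$ be any information function, let $0<\epsilon\le1/20$, and suppose that Assumption 1 and (3) hold. Algorithms 2 and 3 make two scans, hold at most $2n/\epsilon$ rows, and return a set $S$ of $n$ rows with*
$$\mathbf E\,\mathrm{eff}(S)\ge1-20\epsilon .$$
*For the D-criterion and the linear criteria, the computing time using (4) is*
$$O\{(\mathrm{nnz}+np^2)\,\epsilon^{-2}\log N\}.\tag{6}$$
*For a general $\phi$, the cost is (6), one evaluation of $\phi$, and $O(p\epsilon^{-3}\log^2N)$ solutions of (5), each followed by an $O(p^3)$ factorization.*

Up to the factor $\epsilon^{-2}\log N$, the bound (6) is the cost of reading the data and forming the information matrix of the subdata.

**Corollary 1.** *Let the rows be arbitrary vectors spanning $\mathbb R^p$, available by random access. Let $\phi$ be the D-criterion or a linear criterion, and suppose that (3) holds with $0<\epsilon\le1/40$. For $0<\gamma\le1/2$, a set of $n$ rows with efficiency at least $1-40\epsilon$ can be found with probability at least $1-\gamma$ in time*
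$$O\{(\mathrm{nnz}+np^2)\,\epsilon^{-2}\log N\log(1/\gamma)\}.$$

Indeed, after a random shuffle, Markov's inequality gives $1-\mathrm{eff}(S)\le40\epsilon$ with probability at least $1/2$. It suffices to keep the best of $\lceil\log_2(1/\gamma)\rceil$ independent runs.

**Remark 1.** The proof of Theorem 1 compares $S$ with the continuous relaxation of the selection problem, which is at least as good as the best subset. For the E-criterion, $n$ must be of order at least $p/\epsilon^2$ for a subset to match this relaxation in general [11]. Condition (3) is therefore linear in $p$, as it has to be, but it exceeds the requirement in [3] by a factor of order $\epsilon^{-1}\log^2N$. The numerical constants have not been optimized.

### 3.3. One scan is not enough

In the next theorem the procedure may use unlimited time, and it may remember the covariates of every row it has read. The only restriction is that dropped observations cannot be selected, for instance because their responses are gone.

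**Theorem 2.** *Let $\phi$ be the A- or the E-criterion, and let $4p\le n\le B\le N$. For every randomized one-scan procedure that holds at most $B$ rows, there is a distribution on $\mathbb R^p$ such that, for $N$ independent rows from this distribution,*
$$\mathbf E\,\mathrm{eff}(S)\le C\left\{\Big(\frac{\log^2N}{p}\Big)^{1/3}+\Big(\frac BN\Big)^{1/2}\right\},$$
*where $C$ is an absolute constant.*

The obstruction is a set of about $p$ very long rows. Together they determine every direction of $\boldsymbol\beta$ except one, and the remaining budget should be spent on that direction. It cannot be identified until nearly all the long rows have arrived, and by then most of the useful rows have been dropped. In Theorem 1, the first scan collects such rows in advance.

## 4. Examples

### 4.1. Gaussian linear model

The selected set does not depend on the responses. Given the covariates and $S$, the least squares estimator is therefore $N\{\boldsymbol\beta,\sigma^2\mathbf M(S)^{-1}\}$, and the residual sum of squares is distributed as $\sigma^2\chi^2_{n-p}$. The mean squared error of the maximum likelihood estimator of $(\boldsymbol\beta,\sigma)$ is
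$$\sigma^2\big[\mathrm{tr}\{\mathbf M(S)^{-1}\}+c_{n,p}\big],$$
where $c_{n,p}\ge0$ depends only on $n$ and $p$. Hence the A-criterion also covers the joint estimation of coefficients and dispersion considered in [9]. With probability at least $1-\gamma$, for any $\gamma>20\epsilon$, Theorem 1 gives a mean squared error within a factor $(1-20\epsilon/\gamma)^{-1}$ of that of the best subdata.

For a comparison with weighted subsampling, take $p=1$ and $n\ge2$. Let $n$ rows equal $1$ and the others equal $(n/N)^{1/2}$. The best subdata have variance $\sigma^2/n$. With full-data residuals $e_i$, the asymptotic variance under the A-optimal probabilities of [2] is
$$V=\frac{\big(\sum_i|e_i||z_i|\big)^2}{n\big(\sum_iz_i^2\big)^2}.$$
Here $\sum_iz_i^2\le2n$ and $\sum_i|z_i|\ge(nN)^{1/2}$. All leverages are at most $1/2$, so $\mathbf E|e_i|\ge\sigma/\sqrt\pi$. Jensen's inequality gives $\mathbf EV\ge\sigma^2N/(4\pi n^2)$, which is $N/(4\pi n)$ times the variance of the best subdata.

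### 4.2. Logistic and Poisson regression

Here the weights depend on $\boldsymbol\beta$. One may compute an estimate $\breve{\boldsymbol\beta}$ from the first few observations and apply Theorem 1 to the remaining ones, conditionally on the first. This needs no extra scan.

In both models the logarithm of the weight is a 1-Lipschitz function of the linear predictor. Put $\kappa=\max_i|\mathbf x_i^{\rm T}(\breve{\boldsymbol\beta}-\boldsymbol\beta)|$. Every information matrix at $\boldsymbol\beta$ is then between $e^{-\kappa}$ and $e^{\kappa}$ times its value at $\breve{\boldsymbol\beta}$. So the efficiency at $\boldsymbol\beta$ is at least $e^{-2\kappa}$ times the efficiency at $\breve{\boldsymbol\beta}$.

### 4.3. The effect of the second scan

Let $N=p^6$ and $n=p^2$, allow a buffer of $p^5$ rows, and let $p\to\infty$. With two scans, the expected A-efficiency is $1-O\{(\log^2p/p)^{1/3}\}$ for all data satisfying Assumption 1. With one scan, it is $O\{(\log^2p/p)^{1/3}\}$ for some distribution of independent rows, whatever procedure is used.

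## 5. Conclusion

For randomly ordered data and subdata sizes satisfying (3), two scans give nearly optimal subdata under every information function. For the A- and E-criteria, no one-scan procedure with a small buffer can do so in high dimensions. For the A-, D- and linear criteria, the computing time is nearly linear in the number of nonzero covariate values, apart from a term of the order of the subdata fit.

The results have limits. The benchmark is the best selection based on the covariates at a given parameter value. Sampling that uses the responses can be better, for instance with rare events. The scan count requires random order. The constants are conservative, and we have not studied the algorithms numerically.

Two quantitative questions remain. One is whether $\epsilon^{-3}$ in (3) can be replaced by $\epsilon^{-2}$. The other is whether $1/3$ is the correct exponent in Theorem 2.

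---

# Supplementary Materials

## Appendix A. Proof of Theorem 1

Condition (3) implies the following inequalities, which we use freely:
$$N\ge10^6,\qquad1+\log N\le\tfrac43\log N,\qquad\lambda\le\nu\le\epsilon^2,\qquad\max(2\eta,\epsilon^{-2})\le N.$$

Let $\mathbf s^*$ maximize $\phi(\sum_is_i\mathbf z_i\mathbf z_i^{\rm T})$ over $\mathbf s\in[0,1]^N$ with $\sum_is_i\le n$. Put $\mathbf M^*=\sum_is_i^*\mathbf z_i\mathbf z_i^{\rm T}$ and $\phi^*=\phi(\mathbf M^*)>0$. Then $\mathrm{eff}(S)\ge\phi\{\mathbf M(S)\}/\phi^*$.

We use two standard results. The first is the Golden–Thompson inequality, $\mathrm{tr}\,e^{\mathbf A+\mathbf A'}\le\mathrm{tr}(e^{\mathbf A}e^{\mathbf A'})$ for symmetric matrices. The second is the matrix Chernoff bound without replacement.

**Lemma 1** (Tropp [15], Theorem 2.2). *Draw $k$ matrices without replacement from a finite family of $p\times p$ positive semidefinite matrices, each with norm at most $\lambda$. Let $\boldsymbol\Sigma$ be their sum and $\mu=\lambda_{\min}(\mathbf E\boldsymbol\Sigma)$. For $0\le u<1$,*
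$$\Pr\{\lambda_{\min}(\boldsymbol\Sigma)\le(1-u)\mu\}\le p\exp\{-u^2\mu/(2\lambda)\}.$$

### A.1. The ideal run

For a fixed vector $\mathbf u$, the ratio $\|\mathbf{Gu}\|^2/\|\mathbf u\|^2$ lies outside $[1-\epsilon,1+\epsilon]$ with probability at most $2e^{-r\epsilon^2/8}\le2N^{-4}$. Each $\mathbf G$ is drawn after the matrix $\mathbf C$ that it multiplies, and at most $5N$ such matrices are drawn. A union bound over these matrices and all $N$ rows shows that, except with probability $10N^{-2}\le\epsilon/2$, every sketched value has relative error at most $\epsilon$.

In the *ideal run*, each sketched value is clipped to this range around the true value. The actual and ideal runs coincide outside an event of probability $\epsilon/2$. Sections A.2 to A.4 concern the ideal run, in which
$$\ell\le\hat\ell\le3\ell$$
always holds. For the analysis, Algorithm 2 is continued to its end even when it aborts.

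### A.2. The first scan

**Lemma 2.** *If Algorithm 1 is applied to at most $N$ rows in exchangeable order, the expected number of rows kept is at most $\epsilon n/2$.*

*Proof.* Let $\boldsymbol\Gamma_t$ be the information matrix of the first $t$ rows, and $\mathbf R_t$ that of the rows kept among them. A row outside the range of $\mathbf R_{t-1}$ is always kept. Hence $\mathbf R_t\preceq\boldsymbol\Gamma_t$, and the two matrices have the same range. Write pdet for the product of the nonzero eigenvalues. Then
$$\Psi_t=\log\mathrm{pdet}\,\boldsymbol\Gamma_t-\log\mathrm{pdet}\,\mathbf R_t\ge0,\qquad\Psi_0=0.$$

For the $t$th row $\mathbf z$, put $\ell=\ell(\mathbf z;\mathbf R_{t-1})$ and $\ell'=\ell(\mathbf z;\boldsymbol\Gamma_{t-1})\le\ell$. Put $u_t=\mathbf z^{\rm T}\boldsymbol\Gamma_t^+\mathbf z$, which equals $\ell'/(1+\ell')$, or $1$ if $\ell'=\infty$. Let $x_t$ indicate that the row is kept. We claim that
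$$\Psi_t-\Psi_{t-1}\le2u_t-\lambda x_t/18.\tag{A.1}$$

If $\ell=\infty$, both pseudo-determinants are multiplied by the squared distance from $\mathbf z$ to the common range. The left side of (A.1) is then zero, and $u_t=1$.

If $\ell<\infty$, the left side is $\log(1+\ell')-x_t\log(1+\ell)$. A kept row has $\ell>\lambda/9$, and a dropped row has $\ell\le\lambda/3$.

- If $\ell'\le1$, then $\log(1+\ell')\le2u_t$ and $x_t\log(1+\ell)\ge\lambda x_t/18$.
- If $\ell'>1$, the row is kept, the left side is at most zero, and $u_t\ge1/2$.

This proves (A.1). The leverages of the first $t$ rows with respect to $\boldsymbol\Gamma_t$ sum to at most $p$, so exchangeability gives $\mathbf Eu_t\le p/t$. Summing (A.1),
$$\mathbf E\sum_tx_t\le36p(1+\log N)/\lambda\le\epsilon n/2.\qquad\square$$

Let $\mathcal F_0$ be generated by the first $N_0$ rows, in order, and by the random choices of Algorithm 2. We represent the shuffle of $H$ by independent random priorities attached to all row labels. This does not change the joint distribution.

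**Lemma 3.** *The first scan has the following properties.*

1. *Every row outside $S_0$ satisfies $\mathbf{zz}^{\rm T}\preceq\lambda\mathbf M_0$. In particular, $\mathbf M_0$ is nonsingular.*
2. *$\mathbf E|S_0|\le\epsilon n$, and the probability of aborting is at most $5\epsilon/2$.*
3. *The sets $S_0$ and $U$ and the event of aborting are $\mathcal F_0$-measurable. Given $\mathcal F_0$, the rows of $U$ are in uniformly random order.*

*Proof.* A row outside $S_0$ was dropped in Step 1, 2 or 3 of Algorithm 2. In each case $\ell(\mathbf z;\mathbf R)\le\lambda$ for some $\mathbf R\preceq\mathbf M_0$. Since the rows span $\mathbb R^p$, part 1 follows.

Lemma 2 applies to Step 1 and, conditionally on $H$, to Step 3. So $\mathbf E|S_0|\le\epsilon n$. To bound $|H|$, let $\mathbf z_{(t)}$ be the row in position $t$. For $t\le N_0<t'$,
$$\Pr\{\ell(\mathbf z_{(t')};\mathbf R_{N_0})>\lambda/3\}\le\Pr\{\ell(\mathbf z_{(t')};\mathbf R_{t-1})>\lambda/3\}=\Pr\{\ell(\mathbf z_{(t)};\mathbf R_{t-1})>\lambda/3\}.$$
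The last event forces row $t$ to be kept, while a row in $H$ satisfies the first event. Averaging over $t$ and summing over $t'$ gives $\mathbf E|H|\le N\,\mathbf E|S_A|/N_0\le n/2$. Markov's inequality now bounds the probability of aborting by $2\epsilon+\epsilon/2$.

Finally, $\mathcal F_0$ determines the set of later rows but is uninformative about their order. Step 2 applies one fixed test to each of these rows, and Step 3 orders $H$ by the priorities. This proves part 3. $\square$

The second scan does not use the rows dropped in Step 1. The next lemma shows that little is lost. Define
$$\mathbf M^\circ=\mathbf M_0+\sum_{i\in U}s_i^*\mathbf z_i\mathbf z_i^{\rm T}.$$

**Lemma 4.** *There is an $\mathcal F_0$-measurable $\Delta\ge0$ with $\mathbf E\Delta\le2\epsilon$ and $\phi(\mathbf M^\circ)\ge(1-2\Delta)\phi^*$.*

*Proof.* For $t\le N_0$, let $\mathbf Y_t=s^*_{(t)}\mathbf z_{(t)}\mathbf z_{(t)}^{\rm T}$ if row $t$ is dropped, and $\mathbf Y_t=\mathbf0$ otherwise. Fix $\delta>0$ and put
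$$\mathbf D_t=\sum_{k\le t}\mathbf Y_k,\qquad\mathbf K_t=\mathbf M^*+\mathbf R_t+\delta\mathbf I,\qquad W_t=\mathrm{tr}\exp\big(\mathbf K_t^{-1/2}\mathbf D_t\mathbf K_t^{-1/2}/\lambda\big).$$

Since $\mathbf K_t\succeq\mathbf K_{t-1}$, the Courant–Fischer formula shows that each eigenvalue of $\mathbf K_t^{-1/2}\mathbf D_t\mathbf K_t^{-1/2}$ is at most the corresponding eigenvalue of $\mathbf K_{t-1}^{-1/2}\mathbf D_t\mathbf K_{t-1}^{-1/2}$.

Let $\mathbf Z_t=\mathbf K_{t-1}^{-1/2}\mathbf Y_t\mathbf K_{t-1}^{-1/2}/\lambda$. A dropped row satisfies $\mathbf Y_t\preceq\lambda\mathbf R_{t-1}$. Hence $\mathbf0\preceq\mathbf Z_t\preceq\mathbf I$ and $e^{\mathbf Z_t}\preceq\mathbf I+(e-1)\mathbf Z_t$. Given the past, row $t$ is uniform among the remaining rows, so $\mathbf E(\mathbf Y_t\mid\text{past})\preceq\mathbf M^*/(N-t+1)$. The Golden–Thompson inequality gives
$$\mathbf E(W_t\mid\text{past})\le W_{t-1}\Big\{1+\frac{e-1}{\lambda(N-t+1)}\Big\}.$$

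Let $\Delta_\delta$ be the largest eigenvalue of $\mathbf K_{N_0}^{-1/2}\mathbf D_{N_0}\mathbf K_{N_0}^{-1/2}$. Since $W_0=p$, Jensen's inequality yields
$$\mathbf E\Delta_\delta\le\lambda\log\mathbf EW_{N_0}\le\lambda\log p+\frac{(e-1)N_0}{N-N_0}\le2\epsilon.$$
As $\delta\downarrow0$, $\Delta_\delta$ increases to a limit $\Delta$ with $\mathbf E\Delta\le2\epsilon$ and $\mathbf D_{N_0}\preceq\Delta(\mathbf M^*+\mathbf R_{N_0})$.

Now $\mathbf M^*\preceq\mathbf M^\circ+\mathbf D_{N_0}$ and $\mathbf R_{N_0}\preceq\mathbf M^\circ$. Therefore $(1-\Delta)\mathbf M^*\preceq(1+\Delta)\mathbf M^\circ$. Monotonicity and homogeneity of $\phi$ finish the proof. $\square$

### A.3. The smoothed criterion

**Lemma 5.** *Both (4) and (5) have the following properties for $\mathbf X\succeq\mathbf0$.*

1. *$F(\mathbf X)\ge0$ and $\mathbf P(\mathbf X)\in\mathcal P$.*
2. *If $\mathbf0\preceq\mathbf A\preceq\nu\mathbf M_0$, then $F(\mathbf X+\mathbf A)\ge F(\mathbf X)+(1-\epsilon)\langle\mathbf P(\mathbf X),\mathbf A\rangle$.*
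3. *If $\mathbf M_0\preceq\mathbf X\preceq N\mathbf M_0$, then $F(\mathbf X)\le(1+\epsilon)\phi(\mathbf X)$.*
4. *If $\mathbf X\preceq N\mathbf M_0$, then $\langle\mathbf P(\mathbf X),\mathbf M_0\rangle\le N^2\phi(\mathbf M_0)$.*

*Proof.* Replace $\phi$ by the information function $\mathbf M\mapsto\phi(\mathbf M_0^{1/2}\mathbf M\mathbf M_0^{1/2})$, so that we may take $\mathbf M_0=\mathbf I$. Linear criteria remain linear, and the D-criterion is multiplied by a constant.

At a positive definite $\mathbf M$, the concave function $\phi$ has a supergradient $\hat{\mathbf P}$. Applying the supergradient inequality at $\mathbf0$ and at $2\mathbf M$ gives $\langle\hat{\mathbf P},\mathbf M\rangle=\phi(\mathbf M)$. Hence $\langle\hat{\mathbf P},\mathbf M'\rangle\ge\phi(\mathbf M')\ge0$ for all $\mathbf M'\succeq\mathbf0$. Thus
$$\hat{\mathbf P}\in\mathcal P,\qquad\langle\hat{\mathbf P},\mathbf M\rangle=\phi(\mathbf M).\tag{A.2}$$

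*The choice (4).* Let $\mathbf M=\mathbf X+\epsilon\mathbf I$ and $\mathbf P=\mathbf P(\mathbf X)$. Part 1 follows from (A.2). Part 3 holds because $\mathbf M\preceq(1+\epsilon)\mathbf X$. Part 4 follows from
$$\epsilon\,\mathrm{tr}\,\mathbf P\le\langle\mathbf P,\mathbf M\rangle=\phi(\mathbf M)\le2N\phi(\mathbf I).$$

For part 2, let $\mathbf Z=\mathbf M^{-1/2}\mathbf A\mathbf M^{-1/2}$. Since $\nu\le\epsilon^2$, we have $\mathbf Z\preceq\epsilon\mathbf I$, and so $(\mathbf I+\mathbf Z)^{-1}\preceq\mathbf I-\mathbf Z/(1+\epsilon)$.

For a linear criterion, $\mathbf P=\phi(\mathbf M)^2\mathbf M^{-1}\mathbf{LL}^{\rm T}\mathbf M^{-1}$. It follows that
$$\frac1{\phi(\mathbf M+\mathbf A)}\le\frac1{\phi(\mathbf M)}-\frac{\langle\mathbf P,\mathbf A\rangle}{(1+\epsilon)\phi(\mathbf M)^2},$$
which implies $\phi(\mathbf M+\mathbf A)\ge\phi(\mathbf M)+\langle\mathbf P,\mathbf A\rangle/(1+\epsilon)$.

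For the D-criterion, $\mathbf P=\phi(\mathbf M)\mathbf M^{-1}/p$. The same conclusion follows from
$$\det(\mathbf I+\mathbf Z)^{1/p}\ge\exp\Big\{\frac{\mathrm{tr}\,\mathbf Z}{(1+\epsilon)p}\Big\}\ge1+\frac{\mathrm{tr}\,\mathbf Z}{(1+\epsilon)p}.$$

*The choice (5).* The function $h$ is nonnegative, strictly convex and coercive, and $\mathcal P$ is nonempty, closed and convex. So the minimizer $\mathbf P$ exists and is unique, and part 1 holds. Moreover $\mathbf P$ is positive definite: $\mathbf P+t\mathbf I\in\mathcal P$ for $t\ge0$, and $h$ has derivative $-\infty$ in this direction at a singular matrix.

Let $D(\mathbf Q,\mathbf P)=\mathrm{tr}(\mathbf Q\log\mathbf Q-\mathbf Q\log\mathbf P-\mathbf Q+\mathbf P)$ be the Bregman divergence of $h$. First-order optimality gives, for every $\mathbf Q\in\mathcal P$,
$$\langle\mathbf Q,\mathbf X\rangle+h(\mathbf Q)/\eta\ge F(\mathbf X)+D(\mathbf Q,\mathbf P)/\eta.$$
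The minimum of $\eta\langle\mathbf Q,\mathbf A\rangle+D(\mathbf Q,\mathbf P)$ over all $\mathbf Q\succeq\mathbf0$ is attained at $\mathbf Q=\exp(\log\mathbf P-\eta\mathbf A)$. Consequently
$$\eta\{F(\mathbf X+\mathbf A)-F(\mathbf X)\}\ge\mathrm{tr}\,\mathbf P-\mathrm{tr}\exp(\log\mathbf P-\eta\mathbf A)\ge\langle\mathbf P,\mathbf I-e^{-\eta\mathbf A}\rangle\ge(1-\epsilon)\eta\langle\mathbf P,\mathbf A\rangle.$$
The second inequality is Golden–Thompson, and the third uses $\eta\mathbf A\preceq\epsilon\mathbf I$. This proves part 2.

For part 3, take $\hat{\mathbf P}$ as in (A.2) at $\mathbf M=\mathbf X$. Then $\mathrm{tr}\,\hat{\mathbf P}\le\phi(\mathbf X)\le N\phi(\mathbf I)=Npa$. Hence
$$h(\hat{\mathbf P})\le\phi(\mathbf X)\log(Np)+\phi(\mathbf I)\le3\phi(\mathbf X)\log N=\epsilon\eta\,\phi(\mathbf X).$$
Substituting $\hat{\mathbf P}$ in (5) proves part 3.

For part 4, put $t=\mathrm{tr}\,\mathbf P$. Jensen's inequality gives $h(\mathbf P)\ge t\log\{t/\phi(\mathbf I)\}-t$. So either $t\le e^2\phi(\mathbf I)$, or
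$$t\le h(\mathbf P)\le\eta F(\mathbf X)\le\eta F(N\mathbf I)\le2\eta N\phi(\mathbf I).$$
In both cases $t\le N^2\phi(\mathbf I)$. $\square$

### A.4. The second scan

**Lemma 6.** *If Algorithm 2 does not abort, then*
$$\mathbf E\big[\phi\{\mathbf M(S)\}\mid\mathcal F_0\big]\ge\big(1-12\epsilon-|S_0|/n\big)\,\phi(\mathbf M^\circ).$$

*Proof.* All expectations in this proof are conditional on $\mathcal F_0$. There are $pq\le2p/\lambda\le n$ virtual items, so the list is well defined. By Lemma 3, its $T$ items are in uniformly random order, and each is at most $\lambda\mathbf M_0$. The virtual items sum to $\mathbf M_0$, so throughout the scan
$$\mathbf X\preceq(1+\lambda N)\mathbf M_0\preceq N\mathbf M_0.$$

Give each item a cost $c$ and a reference weight $s$:

| Item | $c$ | $s$ |
|---|---|---|
| real, from row $i$ | $1$ | $s_i^*$ |
| virtual | $0$ | $1$ |
| blank | $1$ | $0$ |

Summing over the items $\mathbf A$ of the list, $\sum s\mathbf A=\mathbf M^\circ$ and $\sum sc\le n$.

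At step $t$, let $\mathbf A_t$, $c_t$ and $s_t$ refer to the current item, and let $\mathbf P_t$ and $\theta_t$ be the current matrix and threshold. Put $g_t=\langle\mathbf P_t,\mathbf A_t\rangle$. Let $\hat g_t$ be its sketched value for a real item, and $\hat g_t=g_t$ otherwise. Ignoring the size cap for the moment, the acceptance indicator is $x_t=I(\hat g_t\ge\theta_tc_t)$. Put $y_t=x_tc_t$, so that $\theta_{t+1}=\theta_te^{\epsilon(y_t-\rho)}$. Note that $0<\rho\le1$.

*Step 1: the cap is never active.* Let $t$ be the last step at which a real item is accepted. By Lemma 5(4),
$$\theta_t\le\hat g_t\le(1+\epsilon)\lambda\langle\mathbf P_t,\mathbf M_0\rangle\le N^2\phi(\mathbf M_0).$$
Since $\theta_t=\epsilon^2\phi(\mathbf M_0)\exp\{\epsilon\sum_{k<t}(y_k-\rho)\}$, we obtain
$$\sum_{k\le T}y_k\le\rho T+\epsilon^{-1}\log(N^2/\epsilon^2)+1\le\rho T+\epsilon n=n-|S_0|.$$

*Step 2: the thresholds.* Use $e^u\le1+u+u^2$ for $|u|\le1$, and $(y_t-\rho)^2\le y_t+\rho$. They give
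$$\theta_{t+1}-\theta_t\le\epsilon(1+\epsilon)\theta_t(y_t-\rho'),\qquad\rho'=\frac{1-\epsilon}{1+\epsilon}\,\rho.$$
Summing over $t$ and using $\theta_{T+1}>0$,
$$\sum_t\theta_t(y_t-\rho')\ge-\theta_1/\epsilon\ge-\epsilon\,\phi(\mathbf M^\circ).\tag{A.3}$$

*Step 3: the remaining items are representative.* Before step $t$ there remain $k=T-t+1$ items, which form a uniformly random subset. Put $\tau_t=k/T$, and write $\mathrm{ave}_t$ for the average over these items. Let $\delta_t\in[0,1]$ be the smallest number such that
$$\mathrm{ave}_t(s\mathbf A)\succeq(1-\delta_t)\mathbf M^\circ/T,$$
and put $\chi_t=(T/n)\,\mathrm{ave}_t(sc)$.

Apply Lemma 1 to the matrices $(\mathbf M^\circ)^{-1/2}s\mathbf A(\mathbf M^\circ)^{-1/2}$, which have norm at most $\lambda$. Here $\mu=\tau_t$. Integrating the tail bound gives
$$\mathbf E\delta_t^2\le2\lambda(1+\log p)/\tau_t\le\epsilon^2/\tau_t.$$
Also $\mathbf E\chi_t\le1$ and $\mathrm{Var}(\chi_t)\le1/(n\tau_t)\le\epsilon^2/\tau_t$. Since $T^{-1}\sum_t\tau_t^{-1/2}\le2$,
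$$\frac1T\sum_t\mathbf E\delta_t\le2\epsilon,\qquad\frac1T\sum_t\mathbf E(\chi_t-1)_+\le2\epsilon.$$

Define
$$b_t=\frac{\rho'T/n}{\max(1,\chi_t)}\in[0,1].$$
It is determined by the past, and $b_t\,\mathrm{ave}_t(sc)\le\rho'$. Since $\rho'T/n\ge1-3\epsilon-|S_0|/n$, we get
$$\frac1T\sum_t\mathbf E\{b_t(1-\delta_t)\}\ge1-7\epsilon-|S_0|/n.\tag{A.4}$$

*Step 4: comparison with the reference weights.* The decision $x_t$ maximizes $x(\hat g_t-\theta_tc_t)$ over $x\in[0,1]$. Hence
$$(1+\epsilon)x_tg_t-\theta_ty_t\ge x_t(\hat g_t-\theta_tc_t)\ge b_ts_t\{(1-\epsilon)g_t-\theta_tc_t\}.$$
Given the past, the current item is uniform among those remaining, and $\mathbf P_t$, $\theta_t$, $b_t$ and $\delta_t$ are fixed. Since $\mathbf P_t\in\mathcal P$, we have $\langle\mathbf P_t,\mathbf M^\circ\rangle\ge\phi(\mathbf M^\circ)$. So the conditional expectation of the right side is at least
$$(1-\epsilon)\,b_t(1-\delta_t)\,\phi(\mathbf M^\circ)/T-\theta_t\rho'.$$
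Summing over $t$ and using (A.3) and (A.4),
$$(1+\epsilon)\,\mathbf E\sum_tx_tg_t\ge\big(1-9\epsilon-|S_0|/n\big)\,\phi(\mathbf M^\circ).\tag{A.5}$$

*Step 5: from scores to the criterion.* The items accepted between two updates of $\mathbf P$ sum to at most $\lfloor\nu/\lambda\rfloor\lambda\mathbf M_0\preceq\nu\mathbf M_0$. Apply Lemma 5(2) to each such batch, including the last one. Since $F(\mathbf0)\ge0$, the final value of $\mathbf X$ satisfies
$$F(\mathbf X)\ge(1-\epsilon)\sum_tx_tg_t.$$
This $\mathbf X$ is $\mathbf M_0$ plus the information of the accepted real rows, so $\mathbf M_0\preceq\mathbf X\preceq\mathbf M(S)$. Lemma 5(3) gives $\phi\{\mathbf M(S)\}\ge F(\mathbf X)/(1+\epsilon)$. The lemma now follows from (A.5) and $(1-\epsilon)/(1+\epsilon)^2\ge1-3\epsilon$. $\square$

By Lemmas 3, 4 and 6, the ideal run satisfies
$$\mathbf E\,\mathrm{eff}(S)\ge1-\Pr(\text{abort})-12\epsilon-\mathbf E|S_0|/n-2\,\mathbf E\Delta\ge1-19.5\,\epsilon.$$
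By Section A.1, the actual run loses at most $\epsilon/2$ more. This proves the efficiency bound.

### A.5. Storage and computing time

The buffer contains at most $n/\epsilon$ rows of $H$, $n$ reserve rows and $n$ selected rows, which is at most $2n/\epsilon$ in total.

In Algorithm 1, maintain a nonsingular matrix $\mathbf C$ with $\mathbf{CRC}^{\rm T}=\mathrm{diag}(\mathbf I_k,\mathbf0)$, and split $\mathbf{Cz}=(\mathbf u,\mathbf v)$ accordingly. Then $\ell=\|\mathbf u\|^2$ if $\mathbf v=\mathbf0$, and $\ell=\infty$ otherwise. One additional Gaussian combination of the lower rows of $\mathbf C$ detects $\mathbf v\ne\mathbf0$ with probability one.

When a row is kept, $\mathbf C$ is updated in $O(p^2)$ time.

- If $\mathbf v=\mathbf0$, multiply the upper rows by $(\mathbf I+\mathbf{uu}^{\rm T})^{-1/2}$, which is a rank-one modification of the identity.
- If $\mathbf v\ne\mathbf0$, subtract $\mathbf{uv}^{\rm T}/\|\mathbf v\|^2$ times the lower rows from the upper rows. Then reflect and rescale the lower rows so that $\mathbf v$ becomes the first unit vector.

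A new sketch costs $O(rp^2)$, and scoring a row costs $O(r)$ per nonzero entry. At most $O(n)$ rows are kept before completion or abortion, so the first scan takes $O\{r(\mathrm{nnz}+np^2)\}$ time.

In the second scan, the random insertions are generated sequentially from the numbers of items of each type that remain. This takes $O(N+np)$ time. At most $2n$ items are accepted, and each has rank one.

With (4), one can maintain $\mathbf M^{-1}$, a factor of $\mathbf M^{-1}$, and $\phi(\mathbf M)$ in $O(p^2)$ time per acceptance, after an $O(p^3)$ initialization. For a linear criterion, the score is the squared norm of $\phi(\mathbf M)\mathbf L^{\rm T}\mathbf M^{-1}\mathbf z$. For the D-criterion it is a multiple of $\mathbf z^{\rm T}\mathbf M^{-1}\mathbf z$. In both cases a new sketch costs $O(rp^2)$. This proves (6).

With (5), the matrix $\mathbf P$ is computed and factorized at most $1+4n\lambda/\nu=O(p\epsilon^{-3}\log^2N)$ times. The proof of Theorem 1 is complete. $\square$

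## Appendix B. Proof of Theorem 2

Put $f=(\log^2N/p)^{1/3}$. We may assume that $f\le1/100$ and $B/N\le1/100$, since otherwise the bound is trivial for $C\ge100$. Set
$$K=(fp/2)^{1/2},\qquad m=\lfloor N/n\rfloor,\qquad N_1=\lfloor(1-f)N\rfloor.$$
Then $f^3p\ge1$, $1/n\le f$, and $(\log N)/K=\sqrt2f$.

*A random distribution.* Choose $\mathbf c$ uniformly on the unit sphere and $J$ uniformly in $\{1,\dots,m\}$. Given these, draw independent vectors
$$\mathbf g_j\sim N(\mathbf0,\mathbf I)\quad(j\ne J),\qquad\mathbf g_J\sim N(\sqrt K\,\mathbf c,\mathbf I).$$
Given all of the above, the rows are independent and identically distributed as follows.

- With probability $(1+f/4)p/N\le1/100$, the row is *long*. It equals $Q\mathbf h$ with a fresh $\mathbf h\sim N(\mathbf0,\mathbf I-\mathbf{cc}^{\rm T})$, where $Q$ is a large constant chosen below.
- Otherwise the row receives a uniform label $j\in\{1,\dots,m\}$ and equals $\mathbf g_j$.

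It suffices to bound the efficiency on average over $(\mathbf c,J,\mathbf g_1,\dots,\mathbf g_m)$, since some fixed value then satisfies the same bound.

*Typical events.* Each of the following fails with probability $O(f)$.

1. There are at least $p-1$ long rows.
2. At most $(1-f/2)p$ of the first $N_1$ rows are long.
3. At least $n/2$ rows have label $J$.
4. $(\mathbf c^{\rm T}\mathbf g_J)^2\ge K/4$, and $(\mathbf c^{\rm T}\mathbf g_j)^2\le4\log N$ for all $j\ne J$.

For events 1 and 2, failure requires a deviation of at least $fp/4$ in a binomial count with variance at most $2p$. By Chebyshev's inequality this has probability at most $32/(f^2p)\le32f$. For event 3, the binomial mean lies between $0.99n$ and $1.02n$, so failure has probability $O(1/n)$. Event 4 fails with probability at most $4/K+2/N$.

*The best subdata.* On events 1 and 3, take $p-1$ long rows and $\lceil n/2\rceil$ rows with label $J$. These are at most $n$ rows. The long rows span $\mathbf c^\perp$ almost surely. So, as $Q\to\infty$, the inverse information matrix of this set tends to
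$$\frac{\mathbf{cc}^{\rm T}}{\lceil n/2\rceil(\mathbf c^{\rm T}\mathbf g_J)^2}.$$
Fix $Q$ so large that, outside a further event of probability $f$, the A-criterion of this set is at least $n(\mathbf c^{\rm T}\mathbf g_J)^2/4$. The E-criterion is at least as large.

*Any selected subdata.* Let $Y$ be the number of rows with label $J$ in the output $S$. Both criteria are at most $\mathbf c^{\rm T}\mathbf M(S)\mathbf c$, and long rows are orthogonal to $\mathbf c$. On event 4,
$$\phi\{\mathbf M(S)\}\le Y(\mathbf c^{\rm T}\mathbf g_J)^2+4n\log N.$$
Outside an event of probability $O(f)$, we therefore have
$$\mathrm{eff}(S)\le\frac{4Y}n+\frac{64\log N}K=\frac{4Y}n+O(f).\tag{B.1}$$

Let $n_j$ be the number of rows with label $j$ in the buffer after row $N_1$, and put $b_j=\min(1,n_j/n)$. Let $Y'$ be the number of later rows with label $J$. A dropped row cannot be selected, so
$$Y/n\le b_J+Y'/n,\qquad\mathbf EY'\le(fN+1)/m\le3fn.\tag{B.2}$$

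*The label $J$ is hidden at time $N_1$.* Let $\mathcal G$ be generated by the following: which of the first $N_1$ rows are long, the values of those long rows, the labels of the other rows among the first $N_1$, and the random choices of the procedure. Event 2 belongs to $\mathcal G$, and we work on this event.

Let $V$ be the orthogonal complement of the long rows seen so far. Its dimension $d$ is at least $fp/2=K^2$. The joint law of $\mathbf c$ and the long rows is invariant under orthogonal transformations. Hence, given $\mathcal G$, the vector $\mathbf c$ is uniform on the unit sphere of $V$. The label $J$ is uniform and independent of $(\mathcal G,\mathbf c)$.

Let $\mathbf E_0$ denote expectation when $\mathbf g_1,\dots,\mathbf g_m$ are independent $N(\mathbf0,\mathbf I)$ vectors and $\mathcal G$ is held fixed. Given $\mathcal G$ and $J=j$, the true law of these vectors has density $\Lambda(\mathbf g_j)$ with respect to this standard law, where
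$$\Lambda(\mathbf g)=\mathbf E_{\mathbf c}\exp\big(\sqrt K\,\mathbf c^{\rm T}\mathbf g-K/2\big).$$
If $\mathbf c'$ is an independent copy of $\mathbf c$, then
$$\mathbf E_0\Lambda(\mathbf g_j)^2=\mathbf E\exp(K\mathbf c^{\rm T}\mathbf c')\le\exp\{K^2/(2d)\}\le e^{1/2}.$$
The first inequality holds because the even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are at most those of $N(0,1/d)$.

Each $b_j$ is a function of $\mathcal G$ and $\mathbf g_1,\dots,\mathbf g_m$, and this function does not involve $J$. Moreover $\sum_jb_j^2\le\sum_jb_j\le B/n$. The Cauchy–Schwarz inequality gives
$$\mathbf E(b_J\mid\mathcal G)=\frac1m\sum_{j=1}^m\mathbf E_0\{\Lambda(\mathbf g_j)b_j\}\le e^{1/4}\Big(\frac B{nm}\Big)^{1/2}\le2\Big(\frac BN\Big)^{1/2}.\tag{B.3}$$

Since $\mathrm{eff}(S)\le1$, the exceptional events contribute $O(f)$. Combining (B.1), (B.2) and (B.3) gives
$$\mathbf E\,\mathrm{eff}(S)\le O(f)+8(B/N)^{1/2},$$
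which proves Theorem 2. $\square$
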